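# Online variable selection with logarithmic regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many distinct variables an online regression algorithm must use, over its whole run, to have logarithmic regret. The data are an arbitrary bounded sequence of $T$ examples with $n$ variables, fixed in advance. The horizon is known, each input is seen in full once the weights are chosen, and the bounds below hold in expectation. We derive a randomised algorithm that has regret $O(\ln N)$ against $N$ experts while ever using only $O(\ln N\ln T)$ of them. By enumerating supports, it gives regret $O(s\ln(nT))$ against the $s$-sparse vectors of the unit $L_1$ ball, with $O(s^2\ln n\ln T)$ variables in total. For fixed $s$ and $4s\ln^2T\le n\le 2^{\sqrt T}$, this count is of optimal order, even if regret $\sqrt T$ is accepted. Against the whole ball, we obtain regret $\varepsilon T$ in polynomial time with $O(\varepsilon^{-1}\ln n\,\ln(\varepsilon^{-1}\ln n))$ variables, for $\varepsilon$ down to order $\sqrt{(\ln n)/T}$. For $\varepsilon\le1/12$ and $n\ge\varepsilon^{-2}$, this is optimal up to the last logarithm.

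**Keywords** Regression · Variable selection · Online learning · Competitive analysis

## 1 Introduction

In its constrained form, the lasso [1] fits a design matrix $\mathbf X$ to a label vector $\mathbf Y$ by solving

$$\min_{\|w\|_1\le1}\|\mathbf Y-\mathbf Xw\|_2^2. \tag{1}$$

Much of its appeal lies in selecting a small set of variables. For bounded data, $O(1/\varepsilon)$ variables always suffice to come within $\varepsilon$ per example of the minimum in (1), see [2].

In online learning, sparsity is usually encouraged by thresholding gradient steps [3, 4], with regret of order $\sqrt T$. Jamil and Bouchachia [5] proposed OSLOG in order to combine sparsity with *logarithmic* regret, without distributional assumptions. However, their guarantee assumes that no weight is zero, and they note that a single pass may not preserve sparsity. This leaves open whether an algorithm can really select variables and keep logarithmic regret.

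We call a variable *selected* if it receives a non-zero weight at some trial. For weights $w_1,\dots,w_T\in\mathbb R^n$, the number of selected variables is

$$K_T=\Big|\bigcup_{t=1}^T\operatorname{supp}(w_t)\Big|. \tag{2}$$

This is the online counterpart of the size of the lasso model. A bound on (2) is much stronger than a bound on each $\|w_t\|_0$, since an algorithm that keeps changing a small support may end up using every variable.

Gerchinovitz [6] obtains regret $O(s\ln(nT))$ against bounded $s$-sparse vectors, and exponentiated gradient methods obtain $O(\sqrt{T\ln n})$ against the $L_1$ ball [7]. Both use all the variables. Saad and Blanchard [8] obtain constant regret with two experts per trial, but redraw the pair at every trial. Algorithms with a limit on observed variables [9, 10] also redraw their supports. Steinhardt et al. [11] keep the weights sparse under statistical assumptions.

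The closest guarantees for arbitrary sequences come from algorithms that follow one expert at a time and seldom switch [12, 13]. With $K$ switches, their optimal regret is $\sqrt T+T/K$ up to logarithmic factors [13]. To our knowledge, no earlier algorithm has logarithmic regret on arbitrary sequences with $K_T$ subpolynomial in both $n$ and $T$.

We assume bounded data that are fixed in advance, and a known horizon. With all bounds in expectation, our contributions are:

1. An algorithm, online relay aggregation (ORA), that uses $O(\ln N\ln T)$ of $N$ experts in total. Its regret is $O(\ln N)$, the same order as when all the experts are used (Theorem 1).
2. Regret $O(s\ln(nT))$ against the $s$-sparse vectors of the unit $L_1$ ball, with $O(s^2\ln n\ln T)$ selected variables. This algorithm enumerates the supports (Theorem 2).
3. A polynomial-time algorithm competing with (1). It matches the batch count $1/\varepsilon$ up to logarithmic factors, for average regret $\varepsilon$ down to order $\sqrt{(\ln n)/T}$ (Theorem 3).
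4. Lower bounds (Theorem 4). For fixed $s$ and $n\ge4s\ln^2T$, regret $\rho$ takes $\Theta(\ln n\,\ln(T/\rho))$ variables, for $\rho$ between constant multiples of $\ln(nT)$ and $T/\ln n$ (Corollary 1). In this range, the optimal regret falls exponentially with the number of selected variables.

ORA uses several known ideas: weighted averaging [14], mixtures of switching strategies [15], letting an absent expert copy a learner [16], and the sampling lemma of Clarkson and of Gärtner and Welzl [17, 18]. Peng and Zhang [19] use a different geometric growth argument to bound a pool of experts in memory-limited prediction. The main new step here is Lemma 3.

Section 2 derives ORA and Section 3 proves its guarantees. Section 4 examines their tightness, and Section 5 concludes.

## 2 Derivation of ORA

The horizon $T\ge16$ is known. A sequence with $\|x_t\|_\infty\le1$ and $|y_t|\le1$ is fixed before the first trial. At trial $t$, the algorithm chooses $w_t$ from the past data and its own coin tosses. It then reads the whole of $x_t\in\mathbb R^n$, predicts $\gamma_t=w_t'x_t$ and reads $y_t$.

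We write $L_T(\mathrm{alg})=\sum_t(y_t-\gamma_t)^2$ and $L_T^w=\sum_t(y_t-w'x_t)^2$. Let

$$W=\{w:\|w\|_1\le1\},\qquad W_s=\{w\in W:\|w\|_0\le s\}.$$

The regret against a class is $L_T(\mathrm{alg})$ minus the minimum of $L_T^w$ over that class.

**Remark 1** Randomisation and a sequence fixed in advance are both necessary. Let $y_t=1$. Let $x_{t,i}=1$ if $i$ lies outside the supports of $w_1,\dots,w_{t-1}$, and $x_{t,i}=0$ otherwise. The prediction is zero whenever no new variable is selected, while a variable that is never selected has no loss. So either $K_T=n$, or the regret against $W_1$ is at least $T-K_T$. For a deterministic algorithm such as OSLOG, this sequence can be written down in advance.

We first consider $N\ge2$ *experts*, whose predictions lie in $[-1,1]$ and are fixed in advance. Before each trial, the algorithm chooses a convex combination of the experts and the constant $0$. It then sees all their predictions and $y_t$. An expert is selected if it ever has a positive coefficient.

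A *strategy* $z$ is a sequence of predictions $\gamma_t^z\in[-1,1]$. Its *gain* is

$$G_z(t)=-\frac18\sum_{v=1}^t(y_v-\gamma_v^z)^2.$$

Every increment of a gain lies in $[-1/2,0]$. Given strategies with weights $\omega_z>0$, their weighted average is

$$\gamma_t=\frac{\sum_z\omega_ze^{G_z(t-1)}\gamma_t^z}{\sum_z\omega_ze^{G_z(t-1)}}. \tag{3}$$

The function $\gamma\mapsto e^{-(y_t-\gamma)^2/8}$ is concave on $[-1,1]$. As in [14], Jensen's inequality gives

$$\sum_z\omega_ze^{G_z(t)}\le e^{-(y_t-\gamma_t)^2/8}\sum_z\omega_ze^{G_z(t-1)}. \tag{4}$$

In particular, averaging all $N$ experts with equal weights has regret at most $8\ln N$.

ORA has one parameter $\sigma\in[16,T]$. We set

$$\theta_r=\frac\sigma3\Big(\frac32\Big)^r,\qquad H=2+\Big\lceil\log_{3/2}\frac T\sigma\Big\rceil,\qquad m=10H.$$

These choices satisfy

$$\theta_H>T/2,\qquad \theta_r/2\ge3r\quad(r=1,2,\dots),\qquad 20\le m\le30\ln(eT/\sigma). \tag{5}$$

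The algorithm is a stack of *levels*. A level has a *base* strategy, indexed by $0$, and an *entry time* $\tau_i\in\{0,\dots,T\}\cup\{\infty\}$ for each expert $i$. The *proxy* of $i$ copies the base at trials $t\le\tau_i$ and copies expert $i$ afterwards. Within a level, the index $i$ and the gain $G_i$ refer to this proxy.

For indices $a,b,c$ and $r\ge1$, the *relay* $(a,b,c,r)$ is the following strategy:

- It copies $a$ through the first trial $v$ with $G_a(v)-G_b(v)\ge\theta_r$.
- It then copies $b$ through the first trial $v'\ge v$ with $G_b(v')-G_c(v')\ge\theta_r$. This leg is empty if $v'=v$.
- It copies $c$ from then on.

If a condition is never met, the current leg continues to the end. We denote the gain of the relay by $G^r_{abc}$. A relay turns two temporary leads into one permanent lead of twice the size.

**Lemma 1** *Let $t_1\le t_2\le t$. If $G_a(t_1)-G_b(t_1)\ge\theta_r$ and $G_b(t_2)-G_c(t_2)\ge\theta_r$, then*

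$$G^r_{abc}(t)\ge G_c(t)+2\theta_r.$$

*Proof* The assumptions give $v\le t_1$ and $v'\le t_2$. Hence

$$G^r_{abc}(t)=\big(G_a(v)-G_b(v)\big)+\big(G_b(v')-G_c(v')\big)+G_c(t)\ge2\theta_r+G_c(t).\qquad\square$$

Let $U=\{i:\tau_i<\infty\}$ be the set of experts that enter the level. A *pool* is a set $S\subseteq U$, and $S(t)=\{0\}\cup\{i\in S:\tau_i<t\}$. Put $\omega_0=1$, and $\omega_i=1/m$ for every expert. We define

$$F_S(t)=\sum_{c\in S(t)}\omega_ce^{G_c(t)}+\sum_{r=1}^H2^{-r}\sum_{a,b,c\in S(t)}\omega_a\omega_b\omega_c\,e^{G^r_{abc}(t)}. \tag{6}$$

The *output* of the level at trial $t$ is the average (3) of the strategies appearing in (6), with the weights shown there. It is a convex combination of the base and the pool members that have already entered. Its coefficients are known before trial $t$.

**Lemma 2** *The gain $\Gamma$ of the output satisfies, for $0\le t\le T$,*

$$\ln F_S(t)\le\Gamma(t)+\ln2+\frac{3|S|}m.$$

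*Proof* Let $\tilde F(t)$ be the right side of (6) with every gain evaluated at $t-1$. By (4), $F_S(t)\le e^{\Gamma(t)-\Gamma(t-1)}\tilde F(t)$.

Let $\nu_t=|S(t)\setminus S(t-1)|$. The proxies of these $\nu_t$ newcomers agree with the base through trial $t-1$. Replacing a newcomer by $0$ therefore changes no gain in $\tilde F(t)$. So $\tilde F(t)$ equals $F_S(t-1)$ with $\omega_0=1$ replaced by $1+\nu_t/m$, and

$$\tilde F(t)\le(1+\nu_t/m)^3F_S(t-1)\le e^{3\nu_t/m}F_S(t-1).$$

The result follows by iteration, since $F_S(0)\le2$ and $\sum_t\nu_t\le|S|$. $\square$

We say that expert $i$ *escapes* $S$ if, at some trial $t\le T$,

$$e^{G_i(t)}>e^\sigma F_S(t). \tag{7}$$

Since $F_S(t)\ge e^{G_0(t)}$, this can only happen when $t>\tau_i$. Also, $F_S$ increases with $S$, so an expert that escapes $S$ escapes every subset of $S$. ORA passes each escaping expert to the next level, where it is twice as likely to join the pool.

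**Algorithm 1** ORA

```
Initialise: σ in [16, T]. If N ≤ m, run (3) on all experts with equal weights.
  Otherwise set Λ = 1 + ⌈log2(N/m)⌉ and p_l = 2^(l−Λ) for l = 1, ..., Λ.
  Every expert enters level 1 at time 0 and joins S_1 with probability p_1.
FOR t = 1, ..., T
  (1) Level 0 outputs 0.
  (2) For l = 1, ..., Λ, form the output of level l from the pool S_l,
      with the output of level l−1 as its base.
  (3) Predict with the output of level Λ.
  (4) Read y_t and all expert predictions, and update the gains.
  (5) For each l < Λ and each expert i that satisfies (7) at level l
      for the first time: i enters level l+1 at time t,
      and joins S_(l+1) with probability p_(l+1).
END FOR
```

**Remark 2** All coins are independent, and no level influences a lower one. So the base, entry times and proxies of level $l$ are determined by the data and the coins of lower levels. One trial takes $O(\Lambda N+H\sum_l(1+|S_l|)^3)$ operations. No past data are needed, because a relay with a newcomer starts from the state of the relay that has $0$ in its place.

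## 3 Analysis of the performance guarantee

We need to show that few experts escape a random pool. Call $k\in S$ *essential* if it escapes $S\setminus\{k\}$. The next lemma is deterministic, and its bound does not depend on the size of the pool. The idea is that relays keep the leads of earlier essential members, so later ones need geometrically larger leads.

**Lemma 3** *Every pool has at most $m/2$ essential members.*

*Proof* Let $E$ be the set of essential members. For $k\in E$, fix a trial $t_k>\tau_k$ at which it escapes, and write $\Phi_k=F_{S\setminus\{k\}}(t_k)$. Thus

$$e^{G_k(t_k)}>e^\sigma\Phi_k. \tag{8}$$

Say that $k$ *$r$-beats* $j$ if $G_k(t_k)-G_j(t_k)\ge\theta_r$. Put $u_r=\lceil2^{-r-4}m\rceil$. We construct sets $E=E_1\supseteq\dots\supseteq E_H$ with $|E_{r+1}|\ge|E_r|-3u_r$ and with the property

$(P_r)$ each $k\in E_r$ fails to $r$-beat at most $u_r/4$ other members of $E_r$.

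*First set.* Suppose that $k\in E$ fails to $1$-beat $j\in E\setminus\{k\}$. By (8) and $\theta_1=\sigma/2$,

$$e^{G_j(t_k)}>e^{\sigma/2}\Phi_k>2^7\Phi_k.$$

If $\tau_j\ge t_k$, the left side equals $e^{G_0(t_k)}$. This is a term of $\Phi_k$, which is a contradiction. Hence $\tau_j<t_k$, and $j$ supplies its own term $e^{G_j(t_k)}/m>2^7\Phi_k/m$ to $\Phi_k$. There are at most $2^{-7}m\le u_1/4$ such $j$, which proves $(P_1)$.

*From $E_r$ to $E_{r+1}$.* Write $u=u_r$. If $|E_r|\le3u$, take $E_{r+1}=\emptyset$. Otherwise, order $E_r$ by $t_k$, breaking ties arbitrarily. Let $A$ consist of the first $u$ members and $B$ of the next $u$.

Remove $A$ and $B$. Also remove every remaining $j$ that more than $u/4$ members of $B$ fail to $r$-beat. By $(P_r)$, the members of $B$ have at most $u^2/4$ failures in all, so at most $u$ such $j$ are removed. What is left is $E_{r+1}$, and $|E_{r+1}|\ge|E_r|-3u$.

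Take distinct $j,k\in E_{r+1}$. Among the $u^2$ pairs $(a,b)\in A\times B$, at most $u^2/4$ have $a$ failing to $r$-beat $b$, and at most $u^2/4$ have $b$ failing to $r$-beat $j$. At least $u^2/2$ pairs remain. For each of them $t_a\le t_b\le t_k$, so Lemma 1 gives

$$G^r_{abj}(t_k)\ge G_j(t_k)+2\theta_r.$$

Suppose that $k$ fails to $(r+1)$-beat $j$. We have $2\theta_r-\theta_{r+1}=\theta_r/2$ and $u\ge2^{-r-4}m$. Summing over the remaining pairs and using (8),

$$\sum_{(a,b)}\frac{2^{-r}}{m^3}e^{G^r_{abj}(t_k)}>\frac{2^{-3r-9}}m\,e^{\theta_r/2+\sigma}\,\Phi_k\ge\frac{2^{r+7}}m\Phi_k. \tag{9}$$

The last step uses $e^{\theta_r/2+\sigma}\ge e^{3r+16}\ge2^{4r+16}$, from (5).

Every $a$ and $b$ in (9) differs from $k$ and entered before $t_k$. If $\tau_j\ge t_k$, replacing $j$ by $0$ keeps the gains in (9) and multiplies the weights by $m$. This would give terms of $\Phi_k$ whose sum exceeds $\Phi_k$. Hence $\tau_j<t_k$, and the terms in (9) are themselves terms of $\Phi_k$. Different $j$ give different terms, so there are at most $2^{-r-7}m\le u_{r+1}/4$ such $j$. This proves $(P_{r+1})$.

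*Counting.* Two gains differ by at most $T/2<\theta_H$, so no member $H$-beats another. By $(P_H)$, $|E_H|\le1+u_H/4\le3u_H$. Therefore

$$|E|\le3\sum_{r=1}^Hu_r\le3H+\frac{3m}{16}\le\frac m2.\qquad\square$$

**Lemma 4** *Fix the base and entry times of a level. Let $S$ contain each member of $U$ independently with probability $p>0$, and let $U'$ be the set of experts that escape $S$. Then*

$$\mathbb E|U'|\le\frac m{2p},\qquad\Pr\big(p|U'|>hm\big)\le2^{-h}\quad(h=1,2,\dots).$$

*Proof* We use the leave-one-out argument of [17, 18]. Whether $i\in U$ escapes $S\setminus\{i\}$ is independent of whether $i\in S$. Hence

$$p\Pr(i\in U')\le p\Pr(i\text{ escapes }S\setminus\{i\})=\Pr(i\text{ is an essential member of }S).$$

Summing over $i\in U$ and applying Lemma 3 gives the first bound.

For the second, represent $S$ as the union of $h$ independent samples, each with rate $1-(1-p)^{1/h}\ge p/h$. By the first bound and Markov's inequality, each sample is escaped by more than $hm/p$ experts with probability at most $1/2$. These $h$ events are independent, and every member of $U'$ escapes all the samples. $\square$

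**Theorem 1** *Let $N\ge2$ and $16\le\sigma\le T$, and let the outcomes and expert predictions in $[-1,1]$ be fixed in advance. Let $K$ be the number of experts selected by ORA, and let $L_T(i)$ be the loss of expert $i$. Then*

$$\mathbb E\,L_T(\mathrm{ORA})\le\min_iL_T(i)+8(\sigma+5)\log_2N,\qquad\mathbb EK\le30\ln(eT/\sigma)\log_2N.$$

*Moreover, for $0<\delta<1$, with probability at least $1-\delta$ we have both $K\le32m\ln(N/\delta)$ and*

$$L_T(\mathrm{ORA})\le\min_iL_T(i)+8(\sigma+2)\log_2N+768\ln(N/\delta).$$

*Proof* If $N\le m$, the regret is at most $8\ln N$ and $K\le m$, so all the claims hold. Assume $N>m$. Then

$$\Lambda\le\log_2N-(\log_2m-2)\le\log_2N. \tag{10}$$

*Number of experts.* Let $U_l$ be the set of experts that enter level $l$, and put $\bar K=\sum_l|S_l|\ge K$. We have $\mathbb E|S_1|=p_1N\le m$. By Remark 2, Lemma 4 applies to level $l$ conditionally on the coins of lower levels. So

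$$\mathbb E|S_{l+1}|=2p_l\,\mathbb E|U_{l+1}|\le m.$$

Thus $\mathbb E\bar K\le m\log_2N$, and (5) gives the bound on $\mathbb EK$.

*Regret.* Fix an expert. Let $G^l$ be the gain of its proxy at level $l$, and $\tau^l$ its entry time there. Let $\Gamma_l$ be the gain of the output of level $l$, and put $c_l=\ln2+3|S_l|/m$.

Let $l<\Lambda$. At times $t<\tau^{l+1}$, condition (7) fails at level $l$, so Lemma 2 gives $G^l(t)-\Gamma_l(t)\le\sigma+c_l$. At $t=\tau^{l+1}$, this difference can have grown by at most $1/2$. Up to that time $G^{l+1}=\Gamma_l$. After it, both proxies copy the expert, because $\tau^{l+1}>\tau^l$. In all cases,

$$G^l(T)\le G^{l+1}(T)+\sigma+c_l+\tfrac12.$$

At the top level $p_\Lambda=1$. So either the expert lies in $S_\Lambda(T)$, or its proxy has copied the base throughout. In both cases, (6) and Lemma 2 give

$$G^\Lambda(T)\le\ln m+\ln F_{S_\Lambda}(T)\le\Gamma_\Lambda(T)+\ln m+c_\Lambda.$$

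The proxy at level 1 is the expert itself. Adding the inequalities,

$$\frac{L_T(\mathrm{ORA})-\min_iL_T(i)}8\le\Lambda(\sigma+2)+\ln m+\frac{3\bar K}m\le(\sigma+2)\log_2N+\frac{3\bar K}m. \tag{11}$$

The last step uses (10) and $18(\log_2m-2)\ge\ln m$ for $m\ge20$. Taking expectations gives the regret bound.

*High probability.* Given the coins up to level $l$, the size $|S_{l+1}|$ is binomial with mean $2p_l|U_{l+1}|$. Since $e^z-1\le2z$ on $[0,1]$, the conditional mean of $e^{|S_{l+1}|/(16m)}$ is at most $e^{p_l|U_{l+1}|/(4m)}$. By the tail bound in Lemma 4,

$$\mathbb E\big[e^{|S_{l+1}|/(16m)}\,\big|\,\text{coins of levels below }l\big]\le\sum_{h\ge1}2^{-h}e^{h/4}<2.$$

Also $\mathbb Ee^{|S_1|/(16m)}\le e^{1/8}<2$. Apply these bounds successively to the odd levels, and separately to the even levels. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{\bar K/(32m)}\le2^{\Lambda/2}\le N$. By Markov's inequality, $\bar K\le32m\ln(N/\delta)$ with probability at least $1-\delta$. Substitution in (11) completes the proof. $\square$

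We now return to regression.

**Theorem 2** *Let $1\le s<n$ and $16\le\sigma\le T$. There is a randomised algorithm, which enumerates the supports of size $s$, such that on every sequence allowed in Section 2,*

$$\mathbb E\,L_T(\mathrm{alg})\le\min_{w\in W_s}L_T^w+8s\ln(T+1)+8+8(\sigma+5)\log_2\binom ns,$$

$$\mathbb EK_T\le30\,s\ln(eT/\sigma)\log_2\binom ns.$$

*In particular, $\sigma=16$ gives expected regret $O(s\ln(nT))$ and $\mathbb EK_T=O(s^2\ln n\ln T)$.*

*Proof* For each set $I$ of $s$ variables, let $W_I$ consist of the vectors of $W$ supported in $I$. At trial $t$, expert $I$ uses the mean of the density on $W_I$ proportional to $e^{-L_{t-1}^w/8}$. We recall the standard analysis of this expert [20]. By the integral form of (4), $e^{-L_T(I)/8}$ is at least the uniform average of $e^{-L_T^w/8}$ over $W_I$.

Fix $w^*\in W_I$. The vectors $w=(Tw^*+v)/(T+1)$ with $v\in W_I$ fill a fraction $(T+1)^{-s}$ of $W_I$. For each of them, concavity at every trial gives

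$$e^{-L_T^w/8}\ge\Big(\frac T{T+1}\Big)^Te^{-L_T^{w^*}/8}\ge e^{-1}e^{-L_T^{w^*}/8}.$$

Hence $L_T(I)\le L_T^{w^*}+8s\ln(T+1)+8$.

Run ORA on these $\binom ns$ experts. Their weight vectors and the coefficients of ORA are known before $x_t$, so together they define $w_t\in W$. Each selected expert contributes at most $s$ variables. Theorem 1 gives both bounds. $\square$

**Remark 3** These proofs use only two properties of the loss $\ell$: for $\eta=1/8$, the function $e^{-\eta\ell}$ is concave in the prediction, and $0\le\eta\ell\le1/2$. Theorems 1 and 2 hold for any loss that has these properties for some $\eta>0$, with the regret bounds multiplied by $1/(8\eta)$. An example is the logistic loss with labels $\pm1$ and $\eta=1/3$.

To compete with the lasso solution (1), no enumeration is needed.

**Theorem 3** *Let $0<\varepsilon\le1$ and $T\ge3200\,\varepsilon^{-2}\log_2(2n)$. There is a randomised algorithm, running in time polynomial in $n$ and $T$, such that on every sequence allowed in Section 2,*

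$$\mathbb E\,L_T(\mathrm{alg})\le\min_{w\in W}L_T^w+\varepsilon T,\qquad\mathbb EK_T\le\frac{270\log_2(2n)}\varepsilon\,\ln\frac{600\log_2(2n)}{\varepsilon^2}.$$

*The smallest admissible $\varepsilon$ gives expected regret $O(\sqrt{T\ln(2n)})$ and $\mathbb EK_T=O(\sqrt{T\ln(2n)}\,\ln T)$.*

*Proof* We use ORA in each stage of the greedy scheme of Jones [21], run online as in [22]. Set

$$M=\lceil8/\varepsilon\rceil\le9/\varepsilon,\qquad\alpha_j=\frac2{j+1},\qquad\sigma=\frac{\varepsilon^2T}{200\log_2(2n)}\in[16,T].$$

Let $w_t^{(0)}=0$. For $j=1,\dots,M$, an independent copy of ORA produces $w_t^{(j)}\in W$ from the $2n$ experts with weight vectors

$$(1-\alpha_j)w_t^{(j-1)}\pm\alpha_je_i,\qquad i=1,\dots,n,$$

where $e_i$ is the $i$th unit vector. The algorithm uses $w_t=w_t^{(M)}$. By Remark 2, it runs in polynomial time.

Given the coins of earlier stages, the experts of stage $j$ are fixed, so Theorem 1 applies. Each selected expert adds at most one variable to those of earlier stages. Summing over the $M$ stages gives the bound on $\mathbb EK_T$. The expected regret of each stage against its own experts is at most $\rho_0=11\sigma\log_2(2n)$.

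Let $w^*$ minimise $L_T^w$ over $W$, and write it as the mean of a random vertex $v\in\{\pm e_i\}$. The variance of $v'x_t$ is at most $1$. So for any real $f$ and $\alpha\in[0,1]$, convexity gives

$$\mathbb E_v\big(y_t-(1-\alpha)f-\alpha v'x_t\big)^2\le(1-\alpha)(y_t-f)^2+\alpha\big(y_t-(w^*)'x_t\big)^2+\alpha^2.$$

Sum this over $t$, with $f=(w_t^{(j-1)})'x_t$ and $\alpha=\alpha_j$. The best expert of stage $j$ does at least as well as this average. Therefore the expected regret $\Delta_j$ of stage $j$ against $w^*$ satisfies

$$\Delta_j\le(1-\alpha_j)\Delta_{j-1}+\alpha_j^2T+\rho_0.$$

Multiplying by $j(j+1)$ gives $j(j+1)\Delta_j\le(j-1)j\Delta_{j-1}+4T+j(j+1)\rho_0$. Summing over $j$,

$$\Delta_M\le\frac{4T}{M+1}+\frac{M+2}3\rho_0\le\frac{\varepsilon T}2+M\rho_0\le\varepsilon T.\qquad\square$$

## 4 Tightness of the guarantee

The lower bounds apply to every algorithm in the protocol of Section 2, whatever its running time and the size of its weights. In the construction, repeated halving of the useful variables costs a factor $\ln n$. Repeating it on geometrically longer phases costs a factor $\ln T$.

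**Lemma 5** *Let $s,J,d$ be positive integers and $\rho>0$, with $sJ2^d\le n$ and $4^J(6s\rho+d)\le3T$. If an algorithm has expected regret at most $\rho$ against $W_s$ on every sequence, then $\mathbb EK_T\ge sJd/4$ on some sequence.*

*Proof* Label $sJ2^d$ variables by triples $(b,j,z)$, with block $b\le s$, phase $j\le J$ and string $z\in\{0,1\}^d$. Draw independent uniform strings $z_{b,j}\in\{0,1\}^d$.

Phase $j$ consists of $d$ periods, each of $q_j=4^{j-1}\lceil6s\rho/d\rceil$ trials. The phases take at most $4^J(6s\rho+d)/3\le T$ trials in all. Any remaining trials have $x_t=0$ and $y_t=0$.

In period $h$ of phase $j$, the variable $(b,j,z)$ is *alive* if $z$ agrees with $z_{b,j}$ in its first $h$ bits. No other variable is alive. At each trial, draw independent uniform signs $\xi_{t,1},\dots,\xi_{t,s}$, and set $y_t=s^{-1}\sum_b\xi_{t,b}$. The alive variables of block $b$ equal $\xi_{t,b}$, and all other variables equal zero.

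Fix a phase $j$. Call $(b,h)$ *covered* if some variable of block $b$ that is alive in period $h$ has been selected by the end of that period. Let $C_j$ be the number of covered pairs.

*Many pairs must be covered.* Given $w_t$ and the strings, the expected loss at trial $t$ is $\sum_b(1/s-v_{t,b})^2$. Here $v_{t,b}$ is the total weight on the alive variables of block $b$, which is zero if the current pair is not covered. So the expected loss in phase $j$ is at least $q_j(sd-\mathbb EC_j)/s^2$.

Now replace all trials after phase $j$ by zeros. This does not affect the algorithm up to the end of phase $j$. The vector with weight $1/s$ on each $(b,j,z_{b,j})$ lies in $W_s$ and has no loss from phase $j$ on. It predicts zero in earlier phases, where its expected loss is $1/s$ per trial and at most $dq_j/(3s)$ in total. Hence

$$\frac{q_j(sd-\mathbb EC_j)}{s^2}-\frac{dq_j}{3s}\le\rho\le\frac{dq_j}{6s},$$

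which gives $\mathbb EC_j\ge sd/2$.

*Each selection covers few pairs.* Let $K^{(j)}$ count the variables of phase $j$ that are selected by the end of that phase. For such a variable $i$, let $h_i$ be the first period of phase $j$ by whose end it has been selected. The event $\{h_i=h\}$ is independent of the bits of the strings $z_{b,j}$ after the $h$th. Thus, for $g\ge0$,

$$\Pr(h_i=h,\ i\text{ is alive in period }h+g)\le2^{-g}\Pr(h_i=h).$$

Summing over $g$, $h$ and $i$ gives $\mathbb EC_j\le2\,\mathbb EK^{(j)}$.

Different phases have different variables, so $\mathbb EK_T\ge\sum_j\mathbb EK^{(j)}\ge sJd/4$. The random sequence is independent of the algorithm, so some fixed sequence attains this bound. $\square$

**Theorem 4**

*(i) Let $n\ge4s\ln^2T$ and $\log_2n\le\rho\le T/(10s)$. An algorithm with expected regret at most $\rho$ against $W_s$ on every sequence has, on some sequence,*

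$$\mathbb EK_T\ge\frac s{32}\,\log_2\frac ns\,\ln\frac T{s\rho}.$$

*(ii) Let $0<\varepsilon\le1/12$, $n\ge1/\varepsilon$ and $T\ge4\log_2n$. An algorithm with expected regret at most $\varepsilon T$ against $W$ on every sequence has, on some sequence,*

$$\mathbb EK_T\ge\frac{\log_2(6\varepsilon n)}{96\,\varepsilon}.$$

*Proof* For (i), take $J=\lfloor\log_4(3T/(7s\rho))\rfloor$ and $d=\lfloor\log_2(n/(sJ))\rfloor$. Then $1\le J\le\ln T\le\frac12\sqrt{n/s}$, so $d\ge\frac12\log_2(n/s)>0$. Also $d\le\rho$, so the conditions of Lemma 5 hold. Finally, $T/(s\rho)<\frac{28}3\,4^J\le e^{4J}$, so $J\ge\frac14\ln(T/(s\rho))$.

For (ii), take $\rho=\varepsilon T$, $J=1$, $s=\lfloor1/(12\varepsilon)\rfloor$ and $d=\lfloor\log_2(n/s)\rfloor$. Then $s\ge1/(24\varepsilon)$, $d\ge\log_2(6\varepsilon n)$ and $4(6s\rho+d)\le3T$. Since $W_s\subseteq W$, Lemma 5 applies. $\square$

Take $\rho=\sqrt T$ in part (i). For fixed $s$, large $T$ and $4s\ln^2T\le n\le2^{\sqrt T}$, regret $\sqrt T$ already needs order $\ln n\ln T$ variables. By Theorem 2, the same order suffices for logarithmic regret. Part (ii) shows that Theorem 3 is optimal up to its last logarithm when $\varepsilon\le1/12$ and $n\ge\varepsilon^{-2}$.

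Let $K^*(\rho)$ be the infimum of the worst-case value of $\mathbb EK_T$, over algorithms with expected regret at most $\rho$ against $W_s$ on every sequence.

**Corollary 1** *If $n\ge4s\ln^2T$ and $1000\,s\ln(nT)\le\rho\le T/(1000\,s^2\ln n)$, then*

$$\frac s{64}\,\log_2\frac ns\,\ln\frac T\rho\ \le\ K^*(\rho)\ \le\ 60\,s^2\log_2n\,\ln\frac T\rho.$$

*Proof* Since $T/\rho\ge s^2$, we have $\ln(T/(s\rho))\ge\frac12\ln(T/\rho)$. Theorem 4(i) then gives the lower bound.

For the upper bound, apply Theorem 2 with $\sigma=\rho/(32s\log_2n)\in[16,T]$. Both $8s\ln(T+1)+8$ and $8(\sigma+5)s\log_2n$ are at most $\rho/2$. Also $eT/\sigma\le(T/\rho)^2$, which gives the stated count. $\square$

## 5 Conclusion

On bounded sequences fixed in advance, with a known horizon, logarithmic regret is compatible with variable selection. Against $s$-sparse vectors in the unit $L_1$ ball, $O(s^2\ln n\ln T)$ variables suffice in expectation for the whole run. For fixed $s$, Corollary 1 determines the trade-off between regret and selected variables up to constant factors in the count, over the range stated there. Against the lasso, a polynomial-time algorithm selects only a polylogarithmic factor more variables than the batch bound $1/\varepsilon$.

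Three questions remain. The upper and lower bounds for sparse vectors differ by a factor of about $s$, and those for the lasso by one logarithm. We also do not know whether both bounds of Theorem 1 can be kept when the horizon is unknown.

## References

1. Tibshirani R (1996) Regression shrinkage and selection via the lasso. J R Stat Soc Ser B 58:267–288
2. Shalev-Shwartz S, Srebro N, Zhang T (2010) Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J Optim 20(6):2807–2832
3. Langford J, Li L, Zhang T (2009) Sparse online learning via truncated gradient. J Mach Learn Res 10:777–801
4. Duchi J, Singer Y (2009) Efficient online and batch learning using forward backward splitting. J Mach Learn Res 10:2899–2934
5. Jamil W, Bouchachia A (2020) Online Bayesian shrinkage regression. Neural Comput Appl 32
6. Gerchinovitz S (2013) Sparsity regret bounds for individual sequences in online linear regression. J Mach Learn Res 14:729–769
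7. Gerchinovitz S, Yu JY (2014) Adaptive and optimal online linear regression on ℓ¹-balls. Theor Comput Sci 519:4–28
8. Saad EM, Blanchard G (2023) Constant regret for sequence prediction with limited advice. In: Algorithmic learning theory. arXiv:2210.02256
9. Foster D, Kale S, Karloff H (2016) Online sparse linear regression. In: Conference on learning theory. arXiv:1603.02250
10. Cao X, Li J, Liang L, Xu M, Zhang X (2026) New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551
11. Steinhardt J, Wager S, Liang P (2014) The statistics of streaming sparse regression. arXiv:1412.4182
12. Awerbuch B, Azar Y, Fiat A, Leighton T (1996) Making commitments in the face of uncertainty: how to pick a winner almost every time. In: ACM symposium on theory of computing
13. Altschuler J, Talwar K (2018) Online learning over a finite action set with limited switching. In: Conference on learning theory
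14. Kivinen J, Warmuth MK (1999) Averaging expert predictions. In: European conference on computational learning theory
15. Herbster M, Warmuth MK (1998) Tracking the best expert. Mach Learn 32(2):151–178
16. Mourtada J, Maillard OA (2017) Efficient tracking of a growing number of experts. In: Algorithmic learning theory
17. Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. J ACM 42(2):488–499
18. Gärtner B, Welzl E (2001) A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput Geom 25(4):569–590
19. Peng B, Zhang F (2023) Online prediction in sub-linear space. In: ACM-SIAM symposium on discrete algorithms
20. Hazan E, Agarwal A, Kale S (2007) Logarithmic regret algorithms for online convex optimization. Mach Learn 69(2–3):169–192
21. Jones LK (1992) A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. Ann Stat 20(1):608–613
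22. Beygelzimer A, Hazan E, Kale S, Luo H (2015) Online gradient boosting. In: Advances in neural information processing systems
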